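# Rounding approximate derivations to orthogonal sparsity patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chiseling method of Brooksbank, Kassabov and Wilson finds sparsity patterns in a tensor by computing a derivation. On numerical data it must settle for an approximate derivation. This article asks how much of the tensor then lies on an exact pattern. We consider real tensors and orthogonal decompositions into small blocks, and we assume a symmetric approximate derivation whose spectra are spread out compared with its residual. For the universal chisel on 3-tensors, the fraction of the squared norm that can be guaranteed is, in the limit, exactly $3/4$. In valence $\ell$ it is $\frac1\pi\int_{\mathbb R}(\sin x/x)^\ell\,dx$. Among chisels with no Tucker part, the fraction is $1$ for those that detect block diagonal structure and at most $3/4$ for all others. It is positive if, and only if, the chisel is equivalent to one with algebraic entries. Otherwise it decays with the block size at a rate governed by a transcendence degree.

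## 1. Introduction

Our subject is the gap between approximate and exact sparsity patterns. Let $\Gamma\in U_1\otimes\cdots\otimes U_\ell$ be a tensor of norm $1$, where $\ell\ge3$ and the *modes* $U_a$ are finite-dimensional Euclidean spaces. A *chisel* is a nonzero real matrix $\mathcal C$ with $\ell$ columns. Decompose each mode as $U_a=X_{a1}\oplus\cdots\oplus X_{ak_a}$, and attach distinct scalars $\delta_a(i)$ to its summands. These data define the *sparsity pattern*
$$\Delta(\mathcal C,\delta)=\Big\{(i_1,\dots,i_\ell):\ \sum_a\mathcal C_{ja}\,\delta_a(i_a)=0\text{ for every row }j\Big\}.$$
Let $D_a$ act on $X_{ai}$ as $\delta_a(i)$. Brooksbank, Kassabov and Wilson [4] show that $\Gamma$ is supported on the blocks indexed by $\Delta(\mathcal C,\delta)$ exactly when $D=(D_1,\dots,D_\ell)$ is a *derivation*, meaning that
$$N_\Gamma(D):=\Big(\sum_a\mathcal C_{ja}D_a\Gamma\Big)_j=0 .$$
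Their numerical algorithm treats a small nontrivial singular value of $N_\Gamma$ as evidence of a pattern [4, Section 6.2]. We ask what such evidence guarantees: *if $\Gamma$ has a very accurate approximate derivation, what fraction of its squared norm lies on an exact pattern?*

We call the worst-case limiting fraction, for orthogonal decompositions into small blocks, the *retention* $\kappa(\mathcal C)$. It is defined precisely in Section 2. Throughout, we exclude chisels with a Tucker part, that is, with a standard basis vector in their row span.

### Blocks and surfaces

For adjoint and centroid chisels, which detect block diagonal structure, the retention is $1$. For the universal chisel $\mathcal C_{\rm uni}=[1\ \cdots\ 1]$, which detects surfaces, we prove that it equals
$$\kappa_\ell:=\frac1\pi\int_{\mathbb R}\Big(\frac{\sin x}{x}\Big)^{\ell}dx,\qquad \kappa_3=\tfrac34,\quad\kappa_4=\tfrac23,\quad\kappa_5=\tfrac{115}{192}.$$
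Thus a 3-tensor can be concentrated arbitrarily near a surface while every sufficiently fine orthogonal pattern misses almost a quarter of it. Rounding the eigenvalues of the approximate derivation is asymptotically optimal in the worst case, even against methods that choose entirely new orthonormal bases. No chisel has retention strictly between $3/4$ and $1$ (Theorem 5.1).

### The arithmetic of a chisel

From valence $4$ onward, chisels have continuous parameters. An example from [4, Section 8.3] is
$$\mathcal C(\lambda)=\begin{bmatrix}1&0&1&\lambda\\0&1&1&1\end{bmatrix}.$$
We show that $\kappa(\mathcal C(\lambda))>0$ if, and only if, $\lambda$ is algebraic. More generally, every chisel has a transcendence degree $t$. When $t\ge1$, the fraction that can be guaranteed with blocks of mass at most $\eta$ is $\exp\big(-\Theta((\log\frac1\eta)^{t/(t+1)})\big)$ (Theorem 6.1).

### Earlier work

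Exact derivations are studied in [4, 9], and their hypergraph analogues in [3]. Vannieuwenhoven [21] applies chiseling to exactly low-rank tensors subject to small numerical errors. For block structure there are perturbation and error bounds [5, 14] and a matrix Cheeger inequality [12]. Our statement for block chisels is the familiar random threshold argument. We know of no earlier dimension-free rounding theorem, or obstruction, for the other chisels.

The numbers $\kappa_\ell$ are classical: they are the limiting probabilities that conventionally rounded percentages add to 100 [7, 16]. Rounding has been optimized within parametric families [11], and the constant $3/4$ also occurs in minimizing carries [8]. Our upper bound must handle arbitrary measurable rules with arbitrary values, as well as changes of basis. It adapts a submodularity argument of Ruzsa [18], in the form given by Tao [19].

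For $t=1$, the exponent $1/2$ comes from sums of transcendental dilates, where the construction is due to Konyagin and Łaba [13] and the matching bound to Conlon and Lim [6]. Passing from solution counts to dilates by the Balog–Szemerédi–Gowers theorem appears in [1]. We also use the entropy inequalities of Green, Manners and Tao [10].

### Scope

The decompositions in [4] may be oblique. We treat the orthogonal variant of [4, Section 8.4], in which the squared norm is the sum of the masses of the blocks. Our upper bounds are not claimed for oblique decompositions. Our rounding theorems assume a spread-out spectrum, which is more than a small singular value alone.

### Outline of paper

Section 2 defines retention, and Section 3 bounds it from below by rounding eigenvalues. Section 4 constructs tensors for which changing bases is no better than relabeling eigenvalues. Sections 5 and 6 bound what relabeling can achieve.

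## 2. Retention

Fix a chisel $\mathcal C$, and put $V=\ker\mathcal C\subseteq\mathbb R^\ell$ and $r=\dim V$. Having no Tucker part means that no coordinate vanishes identically on $V$. We allow zero columns and impose no equation on the corresponding operators. Unless indicated otherwise, implied constants depend only on $\mathcal C$. They never depend on the dimensions of the modes.

### 2.1. Tensors produce measures

Let $D$ be a tuple of symmetric operators on the modes, and let $P_{a,x}$ be the projection onto the $x$-eigenspace of $D_a$. Then
$$\mu_D(\{x\})=\|(P_{1,x_1}\otimes\cdots\otimes P_{\ell,x_\ell})\Gamma\|^2$$
defines a probability measure on $\mathbb R^\ell$, with marginals $\mu_{D,a}$. Expanding in eigenbases gives
$$\|N_\Gamma(D)\|^2=\int|\mathcal Cx|^2\,d\mu_D(x).\tag{2.1}$$

We identify an *orthogonal pattern* with the tuple $E$ of symmetric operators having the given summands and scalars. It *retains* the mass $\mu_E(V)$. Equivalently, $1-\mu_E(V)$ is the squared distance from $\Gamma$ to the tensors supported on that pattern. The pattern is *$\eta$-fine* if every atom of every $\mu_{E,a}$ has mass at most $\eta$. Some such condition is needed to exclude scalar derivations.

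**Definition 2.1.** A tuple $D$ of symmetric operators is an *$\varepsilon$-approximate derivation* of $\Gamma$ if $\|N_\Gamma(D)\|\le1$, and $\mu_{D,a}(I)\le\varepsilon$ for every $a$ and every interval $I$ of length $1$. For $0<\eta<1$, put
$$\kappa(\mathcal C,\eta)=\lim_{\varepsilon\to0}\ \inf_\Gamma\ \sup_E\ \mu_E(V),\qquad\kappa(\mathcal C)=\lim_{\eta\to0}\kappa(\mathcal C,\eta).$$
Here $\Gamma$ ranges over unit tensors of all dimensions that have an $\varepsilon$-approximate derivation, and $E$ ranges over $\eta$-fine orthogonal patterns. Both limits are monotone.

**Example 2.2.** Suppose an array with indices in $[-d,d]^3$ is supported where $|i+j+k|\le w$, with $w\ge1$, and each slice has squared norm $O(1/d)$. Then $D_a=\operatorname{diag}(i/w)$ is an $O(w/d)$-approximate derivation for $[1\ 1\ 1]$. So $\varepsilon$ measures the relative thickness of the surface.

A *labeling* is a tuple $f$ of measurable functions $f_a:\mathbb R\to\mathbb R$ with countable ranges. Its *yield* for a probability measure $\mu$ on $\mathbb R^\ell$ is $\mu\{x:f(x)\in V\}$. It is $\eta$-fine if each level set of each $f_a$ has marginal mass at most $\eta$. The pattern $(f_a(D_a))_a$ retains the yield of $f$ for $\mu_D$, and has the same fineness.

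### 2.2. Normal forms

As in [4], chisels are *equivalent* if their row spans agree after permuting and rescaling columns. Equivalent chisels have the same $\kappa(\mathcal C,\eta)$, since rescaling the operators preserves patterns and changes $\varepsilon$ by a bounded factor.

Call $B\subseteq[\ell]$ a *basis* if the coordinates in $B$ identify $V$ with $\mathbb R^B$. For a fixed basis, $V$ has equations
$$x_c=\sum_{b\in B}m_{cb}\,x_b\qquad(c\notin B).\tag{2.2}$$
Form a graph by joining $b$ to $c$ when $m_{cb}\ne0$. For each such edge, $(B\setminus\{b\})\cup\{c\}$ is again a basis. By rescaling columns we may arrange that $m_{cb}=1$ along a spanning forest. We call this a *normal form*.

The chisel has *block type* if $V$ is spanned by vectors with disjoint supports. Adjoint and centroid chisels have block type. If $\mathcal C$ does not, then some $c\notin B$ has at least two neighbors.

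The *transcendence degree* $t(\mathcal C)$ is the least $t$ with the following property: up to equivalence, $V$ is a product $V_1\times\cdots\times V_s$ over a partition of the modes, with each $V_i$ defined over a subfield of $\mathbb R$ of transcendence degree at most $t$. Thus $t(\mathcal C)=0$ exactly when $\mathcal C$ is equivalent to a chisel with algebraic entries. For transcendental $\lambda$, the cross-ratio of the columns shows that $t(\mathcal C(\lambda))=1$.

## 3. Rounding

### 3.1. Algebraic chisels round to lattices

The following construction is a randomized form of Meyer's cut-and-project method [15].

**Proposition 3.1.** *Suppose the entries of $\mathcal C$ lie in a real number field $K$. There is $\beta>0$ such that every unit tensor with an $\varepsilon$-approximate derivation, $\varepsilon\le1$, has an $O(\sqrt\varepsilon)$-fine orthogonal pattern retaining at least $\beta-O(\sqrt\varepsilon)$. We may take $\beta=\kappa_\ell$ for $\mathcal C_{\rm uni}$, and $\beta=1$ if $V$ is spanned by $0/1$ vectors with disjoint supports.*

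*Proof.* A rational basis of $K$ identifies $K\otimes_{\mathbb Q}\mathbb R$ with $\mathbb R^n$, and $\mathbb Z^n$ with a subgroup of $K$. The algebra $K\otimes\mathbb R$ is a product of fields, one of which is the copy of $\mathbb R$ given by $K\subset\mathbb R$. The inclusion $\iota:\mathbb R\to\mathbb R^n$ of this factor is $K$-linear.

Let $W$ be the kernel of $\mathcal C$ on $(K\otimes\mathbb R)^\ell$. It is a rational subspace of dimension $nr$ containing $\iota(V)$. Hence $\Lambda=W\cap\mathbb Z^{n\ell}$ is a lattice in $W$. Regarded as a subset of $K^\ell$, it lies in $V$. Put
$$Q=(-\tfrac12,\tfrac12)^{n\ell},\qquad\beta=\frac{\operatorname{vol}(W\cap Q)}{\operatorname{vol}(W/\Lambda)}>0.$$

Choose $u$ uniformly from a fundamental domain of $\Lambda$ in $W$. Let $f_a(x)\in K$ be the point of $\mathbb Z^n$ nearest to $\iota(\sqrt\varepsilon\,x)+u_a$. Each level set has diameter $O(\varepsilon^{-1/2})$, so $f$ is $O(\sqrt\varepsilon)$-fine for $\mu_D$.

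Write $x\in\mathbb R^\ell$ as $v+e$, with $v\in V$ and $|e|=O(|\mathcal Cx|)$, and put $s=2\|\iota(\sqrt\varepsilon\,e)\|_\infty$. The point $\iota(\sqrt\varepsilon\,v)+u$ is uniform modulo $\Lambda$. If $s<1$, it lies in $\Lambda+(1-s)Q$ with probability $(1-s)^{nr}\beta$, and in that event $f(x)\in\Lambda$. Therefore, for every $x$,
$$\Pr[f(x)\in V]\ge\beta-O(\sqrt\varepsilon\,|\mathcal Cx|).$$
By (2.1) the expected yield is at least $\beta-O(\sqrt\varepsilon)$.

In the two special cases take $K=\mathbb Q$. For disjoint $0/1$ vectors, $W\cap Q$ is a fundamental domain up to a null set. For $\mathcal C_{\rm uni}$, the number $\beta$ is the probability that a sum of $\ell-1$ independent uniform variables on $(-\frac12,\frac12)$ lies in that interval. This is the density at $0$ of a sum of $\ell$ such variables, which is $\kappa_\ell$ by Fourier inversion. ∎

**Algorithm 1** (rounding for the universal chisel).

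*Input:* an $\varepsilon$-approximate derivation $D$.

1. Draw $u_1,\dots,u_{\ell-1}$ independently and uniformly from $[0,1)$, and set $u_\ell=-\sum_{a<\ell}u_a$.
2. Replace each eigenvalue $x$ of $D_a$ by the integer nearest to $\sqrt\varepsilon\,x+u_a$.
3. Return the resulting eigenspaces and eigenvalues.

*Discussion:* The output is always $O(\sqrt\varepsilon)$-fine, and in expectation it retains at least $\kappa_\ell-O(\sqrt\varepsilon)$. The algorithm only merges eigenspaces that chiseling has already computed.

### 3.2. Transcendental chisels round to progressions

In place of a lattice we use progressions like those of [13], together with their dual Bohr sets.

**Proposition 3.2.** *If $t=t(\mathcal C)\ge1$, then $\kappa(\mathcal C,\eta)\ge\exp\big(-O((\log\frac1\eta)^{t/(t+1)})\big)$ for all sufficiently small $\eta$.*

*Proof.* Suppose first that $V$ is defined over a finitely generated real field of transcendence degree exactly $t$. Write this field as $\mathbb Q(\lambda_1,\dots,\lambda_t)(\alpha)$. After scaling $\alpha$, its monic minimal polynomial, of degree $n$ say, has coefficients in $\mathbb Z[\lambda_1,\dots,\lambda_t]$. The ring $R=\mathbb Z[\lambda_1^{\pm1},\dots,\lambda_t^{\pm1},\alpha]$ then has the $\mathbb Z$-basis $e=\lambda^g\alpha^j$, where $g\in\mathbb Z^t$ and $0\le j<n$. Put $|e|=\|g\|_\infty$. Write $V=M\mathbb R^r$, where $M$ has entries in $R$.

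The compact group $\widehat R=\operatorname{Hom}(R,\mathbb R/\mathbb Z)$ is an $R$-module under $(k\xi)(k')=\xi(kk')$. Give it Haar measure of total volume $1$. For positive integers $d$, define
$$P_d=\Big\{\sum_ez_ee\in R:\ |z_e|\le2^{d-|e|}\text{ for all }e\Big\},$$
$$\mathcal B_d=\{\xi\in\widehat R:\ \|\xi(e)\|_{\mathbb R/\mathbb Z}\le2^{|e|-d}\text{ for all }e\}.$$
Then $P_d\pm P_d\subseteq P_{d+1}$ and $\mathcal B_{d+1}\pm\mathcal B_{d+1}\subseteq\mathcal B_d$. Multiplication by an entry of $M$ commutes with all $\lambda^g$, so it has bounded matrix entries and moves $g$ by a bounded amount. Hence there is a constant $c$ such that, for $d>c$,
$$M(P_{d-c}^{\,r})\subseteq P_d^{\,\ell},\qquad M(\mathcal B_{d+c}^{\,r})\subseteq\mathcal B_d^{\,\ell}.\tag{3.1}$$
The sizes of these sets are
$$|P_d|=\prod_{|e|\le d}(2^{d-|e|+1}+1),\qquad\operatorname{vol}\mathcal B_d=\prod_{|e|<d}2^{|e|-d+1}.$$
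There are $n(2d+1)^t$ basis elements with $|e|\le d$. Comparing factors gives
$$\operatorname{vol}\mathcal B_d=\exp(-\Theta(d^{t+1})),\qquad|P_{d+1}|\operatorname{vol}\mathcal B_{d+4}<1,\qquad|P_{d-c}|\operatorname{vol}\mathcal B_{d+6+c}\ge\exp(-O(d^t)).\tag{3.2}$$

Since $R$ is a domain, multiplication by any $k\ne0$ is surjective on $\widehat R$, and so preserves Haar measure. By the middle estimate in (3.2), some $\xi$ satisfies $k\xi\notin\mathcal B_{d+4}$ for all nonzero $k\in P_{d+1}$. The sets $k\xi+\mathcal B_{d+5}$, for $k\in P_d$, are then disjoint.

*The labeling.* Define the continuous $R$-linear map $\iota:\mathbb R\to\widehat R$ by $\iota(x)(k)=xk\bmod1$. Choose $v\in\widehat R^{\,r}$ and $\tau\in[0,\tau_0]$ independently and uniformly. Set $f_a(x)=k$ if
$$\iota(\tau x)+(Mv)_a\in k\xi+\mathcal B_{d+5},\qquad k\in P_d,\tag{3.3}$$
and set $f_a(x)=\lfloor x\rfloor$ if there is no such $k$.

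*The yield.* By (2.1), at least three quarters of the mass of $\mu_D$ lies on points $x=My+w$ with $|w|=O(1)$. Choose $\tau_0>0$, depending only on $d$ and $\mathcal C$, so that $\iota(\tau w_a)\in\mathcal B_{d+6}$ for all such $w$ and all $\tau\le\tau_0$. For each $z\in P_{d-c}^{\,r}$, the event
$$\iota(\tau y)+v-z\xi\in\mathcal B_{d+6+c}^{\,r}$$
has probability $(\operatorname{vol}\mathcal B_{d+6+c})^r$. By (3.1) it implies $f(x)=Mz\in V$. These events are disjoint because $M$ is injective. By (3.2), $\Pr[f(x)\in V]\ge\exp(-O(d^t))$ at each such $x$.

*The fineness.* Let $S_{a,k}$ be the set of $x$ satisfying (3.3). If $x,x'\in S_{a,k}$, then $\iota(\tau(x-x'))\in\mathcal B_{d+4}$. The set $\mathcal B_{d+4}$ is a box in finitely many coordinates, and the basis of $R$ is rationally independent. By Weyl's criterion, the probability of this event tends to $\operatorname{vol}\mathcal B_{d+4}$ as $|x-x'|\to\infty$. Pairs within a fixed distance $T$ have mass $O_T(\varepsilon)$, so
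$$\mathbb E\sum_k\mu_{D,a}(S_{a,k})^2\le2\operatorname{vol}\mathcal B_{d+4}+O_d(\varepsilon).$$
Choose $d=O((\log\frac1\eta)^{1/(t+1)})$ with $\operatorname{vol}\mathcal B_{d+4}\le\eta^3$. For small $\varepsilon$ the right side is at most $3\eta^3$. By Markov's inequality, every $S_{a,k}$ has mass at most $\eta/2$, except with probability $12\ell\eta$. The labels $\lfloor x\rfloor$ add at most $\varepsilon\le\eta/2$ to each level set. Some outcome is therefore $\eta$-fine with yield at least $\exp(-O(d^t))-12\ell\eta$, which gives the stated bound.

In general, up to equivalence, $V$ is a product of spaces of the kind just treated, once their fields are enlarged if necessary. Label the factors independently. At each $x$ the success probabilities multiply, and the fineness estimate is unchanged. ∎

## 4. Random surfaces

A pattern need not use the eigenspaces of the approximate derivation. We now show that this freedom is of no use when a thickened copy of $V$ is filled with random entries.

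Let $X$ be uniform on the unit ball of $V$. Let $\omega(\eta)$ be the supremum of the yields of $\eta$-fine labelings for the law of $X$.

**Theorem 4.1.** *Fix $0<\eta<\eta'<1$. For each sufficiently small $\varepsilon$ there is a unit tensor $\Gamma$ with the following properties.*

(a) *It has an $O(\varepsilon)$-approximate derivation.*

(b) *The $(r+1)$-st smallest singular value of $N_\Gamma$ is $O(\varepsilon)$ times the largest.*

(c) *Every $\eta$-fine orthogonal pattern retains at most $\omega(\eta')+O_{\eta,\eta'}(\varepsilon)$.*

*In particular, $\kappa(\mathcal C,\eta)\le\omega(\eta')$.*

*Proof.* Let $I$ be the integer point nearest to $X/\varepsilon$. Each $X_a$ has bounded density, so $\Pr[I_a=i]=O(\varepsilon)$. Let every mode be an orthogonal sum of copies of $\mathbb R^n$, indexed by the integers $|i|\le\lceil1/\varepsilon\rceil$, with projections $\Pi_i$. Put
$$\Sigma=n^{-\ell}\,\mathbb E\,[\Pi_{I_1}\otimes\cdots\otimes\Pi_{I_\ell}],\qquad\Gamma_0=\Sigma^{1/2}g,$$
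where $g$ is a standard Gaussian tensor. Note that $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le n^{-\ell}$.

For a real matrix $A$, the Hanson–Wright inequality [17] states that
$$\Pr\big[|g^{\top}Ag-\operatorname{tr}A|>s\big]\le2\exp\big(-c\min(s^2/\|A\|_F^2,\ s/\|A\|)\big).$$
Let $T=T_1\otimes\cdots\otimes T_\ell$, where the $T_a$ are complex matrices of operator norm at most $1$. The real and imaginary parts of $\Sigma^{1/2}T\Sigma^{1/2}$ have operator norm and squared Frobenius norm at most $n^{-\ell}$. Hence $|\langle\Gamma_0,T\Gamma_0\rangle-\operatorname{tr}(\Sigma T)|\le\varepsilon/4$, except with probability $4\exp(-c'\varepsilon^2n^\ell)$.

This difference is multilinear in the $T_a$. Its supremum is therefore at most twice its maximum over a product of $\frac1{2\ell}$-nets of the unit balls. Such a product has $\exp(O_\varepsilon(n^2))$ elements. As $\ell\ge3$, a union bound applies for large $n$. Fix a successful outcome. Taking $T$ to be the identity gives $|\|\Gamma_0\|^2-1|\le\varepsilon/2$. Thus $\Gamma=\Gamma_0/\|\Gamma_0\|$ satisfies
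$$|\langle\Gamma,T\Gamma\rangle-\operatorname{tr}(\Sigma T)|\le\varepsilon\quad\text{for every such }T.\tag{4.1}$$

(a) Put $D_a=\sum_ii\,\Pi_i$. On the support of $\mu_D$ we have $|\mathcal Cx|=O(1)$. The marginals are supported on integers, and by (4.1) their atoms have mass $O(\varepsilon)$. A constant multiple of $D$ is as required.

(b) Let $d$ be the dimension of a mode. The $D_a$ are traceless, so $D$ is orthogonal to the $r$-dimensional space of scalar derivations. Also $\|D\|_F=\Theta(\sqrt d/\varepsilon)$ and $\|N_\Gamma(D)\|=O(1)$. By the min–max principle, the $(r+1)$-st smallest singular value is $O(\varepsilon/\sqrt d)$. Placing the identity on one mode with a nonzero column, and zero on the others, shows that the largest is $\Omega(1/\sqrt d)$.

(c) Let $E$ be $\eta$-fine, with spectral projections $P_{a,k}$, and put $P=\sum_{k\in V}\bigotimes_aP_{a,k_a}$. This projection is the limit of the averages of
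$$\bigotimes_a\exp\big(\sqrt{-1}\,(y\mathcal C)_aE_a\big)$$
as the row vector $y$ ranges over growing cubes. So (4.1) gives $\mu_E(V)\le\operatorname{tr}(\Sigma P)+\varepsilon$.

Define a random labeling as follows. Independently for each $a$ and $i$, give the interval on which $I_a=i$ the label $k$ with probability $\operatorname{tr}(P_{a,k}\Pi_i)/n$. The expected yield is $\operatorname{tr}(\Sigma P)$. By (4.1), the mass $s_{a,k}$ of each level set has mean at most $\eta+\varepsilon$. Moreover,
$$\sum_k\operatorname{Var}(s_{a,k})\le\sum_i\Pr[I_a=i]^2=O(\varepsilon).$$
By Chebyshev's inequality, the labeling is $\eta'$-fine with probability $1-O_{\eta,\eta'}(\varepsilon)$. Therefore $\operatorname{tr}(\Sigma P)\le\omega(\eta')+O_{\eta,\eta'}(\varepsilon)$. ∎

**Remark 4.2.** The density of $X_a$ is proportional to $(1-x^2/c_a^2)^{(r-1)/2}$ on an interval $J_a=(-c_a,c_a)$, with $c_a\le1$. A subset of $J_a$ of mass at most $\eta$ therefore has Lebesgue measure $O(\eta^{2/(r+1)})=O(\eta^{1/\ell})$. Outside $J_a$ we may assign new labels on short intervals. So we may assume that all level sets of an $\eta$-fine labeling have Lebesgue measure $O(\eta^{1/\ell})$.

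## 5. The universal chisel

**Theorem 5.1.** *Let $\mathcal C$ be a real chisel of valence $\ell\ge3$ with no Tucker part.*

(a) *If $\mathcal C=\mathcal C_{\rm uni}$, then $\kappa(\mathcal C)=\kappa_\ell$.*

(b) *If $\mathcal C$ has block type, then $\kappa(\mathcal C,\eta)=1$ for all $0<\eta<1$.*

(c) *If $\mathcal C$ does not have block type, then $\kappa(\mathcal C)\le3/4$, and $\kappa(\mathcal C,\eta)<1$ for all $0<\eta<1$.*

The proof is completed in Section 5.3.

### 5.1. A convolution inequality

Let $A$ be a countable abelian group. Give $G=\mathbb R\times A$ the product of Lebesgue and counting measure, written $|\cdot|$. The *width* of $S\subseteq G$ is the supremum of the measures of its slices $\{x:(x,k)\in S\}$. A *graph* is a set meeting each $\{x\}\times A$ at most once. All sets are assumed measurable.

**Lemma 5.2.** *For each $0<\theta<1$ there is $\eta>0$, independent of $A$, with the following property. Let $S\subseteq[0,1]\times A$ have measure $a\le1/\theta$ and width at most $\eta$. Let $F$ be a graph of finite positive measure. Then, for $0\le\tau\le\min(a,1)$,*
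$$\int_G(1_S*1_F-\tau)_+\le|F|\big((a-\tau)(1-\tau)+\theta\big).$$

*Proof.* The left side is at most $a|F|$, which suffices when $\tau(a+1)\le\theta$. We may therefore assume $\tau\ge\theta^2/2$. Put
$$\Phi(S)=|F|^{-1}\int_G\min(1_S*1_F,\tau).$$
This functional is translation invariant, and it equals $\tau$ on sets of measure $\tau$. Concavity of $\min(\cdot,\tau)$ gives
$$\Phi(S\cup S')+\Phi(S\cap S')\le\Phi(S)+\Phi(S').$$

Choose $n$, and then $\sigma>0$, with $2^{-n}+n\sigma/\theta\le\theta$. Starting from $S_0=S$, define, for $0\le j<n$,
$$S_{j+1}=S_j\cup(S_j+(s_j,0)),\qquad\text{where } s_j\in[0,\sigma]\text{ and }|S_j\cap(S_j+(s_j,0))|=\tau.$$
To see that $s_j$ exists, consider the overlap as a function of the shift. It is continuous and equals $|S_j|\ge\tau$ at $0$. Its integral is the sum of the squared measures of the slices of $S_j$, which is at most $4^n\eta/\theta$. For small $\eta$ this is less than $\sigma\theta^2/2\le\sigma\tau$, so the intermediate value theorem applies.

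By induction,
$$|S_n|-\tau=2^n(a-\tau),\qquad\Phi(S_n)-\tau\le2^n(\Phi(S)-\tau).$$
The set $S_n$ lies over $[0,1+n\sigma]$ and $F$ is a graph, so $1_{S_n}*1_F\le1+n\sigma$. Since $\tau\le1$, it follows that $\Phi(S_n)\ge\tau|S_n|/(1+n\sigma)$. Hence
$$\Phi(S)\ge\tau+\frac{\tau(a-\tau)}{1+n\sigma}-2^{-n}\ge\tau+\tau(a-\tau)-\theta.$$
The integral in the statement equals $|F|(a-\Phi(S))$. ∎

Let $\chi_s$ be the indicator of $[-s/2,s/2]$, and put $\Psi(a,s)=\int\chi_s\cdot(\chi_a*\chi_1)$. If $\tau$ is the value of the trapezoid $\chi_a*\chi_1$ at $s/2$, then
$$\Psi(a,s)=\tau s+\int(\chi_a*\chi_1-\tau)_+=\tau s+(a-\tau)(1-\tau).$$
We apply the lemma with this $\tau$, after rescaling the real coordinate. Suppose $S$ lies over $[0,L]$, has measure $La\le L/\theta$, and has width at most $L\eta$. If $F$ is a graph with $|F|\le L'$, and $|T|\le L's$, then
$$\int_T1_S*1_F\le LL'\big(\Psi(a,s)+\theta\big).\tag{5.1}$$

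### 5.2. No fine labeling beats rounding

**Proposition 5.3.** *Let $q\ge3$, and let $(Y_1,\dots,Y_q)$ have a density on the hyperplane $\sum_j y_j=0$. Let $f_1,\dots,f_q:\mathbb R\to A$ be measurable, with all level sets of Lebesgue measure at most $\eta$. Then*
$$\Pr\Big[\sum_jf_j(Y_j)=0\Big]\le\kappa_q+o(1)\qquad(\eta\to0),$$
*uniformly in $A$ and in the $f_j$.*

*Proof.* Fix $R\ge2$, and put $L_0=0$ and $L_j=R^j$ for $j\ge1$. The density of $(Y_1,\dots,Y_{q-1})$ is an $L^1$-limit of finite convex combinations of uniform densities on homothetic copies of the box
$$\prod_{j=1}^{q-1}[0,L_j-L_{j-1}].$$
Translating and rescaling the variables changes $\eta$ by a constant factor. It therefore suffices to prove the bound $(1-1/R)^{-q}\kappa_q+o(1)$ for the uniform density on this box, and then let $R\to\infty$.

For $j<q$, let $F_j$ be the graph of $f_j$ over $[0,L_j-L_{j-1}]$. Put
$$\phi_1=1_{F_1},\qquad\phi_{j+1}=L_j^{-1}\,\phi_j*1_{F_{j+1}}.$$
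By induction, $\phi_j$ is supported over $[0,L_j]$ and satisfies
$$0\le\phi_j\le1,\qquad\int_G\phi_j\le L_j,\qquad\int_{\mathbb R}\phi_j(x,k)\,dx\le\eta\quad(k\in A).$$
Let $\beta_j$ be the $j$-fold convolution power of $\chi_1$. We claim that, uniformly for $s$ in any bounded range,
$$|T|\le L_js\quad\Longrightarrow\quad L_j^{-1}\int_T\phi_j\le\int\chi_s\beta_j+o(1).\tag{5.2}$$

For $j=1$ the left side is at most $\min(s,1)$, as required. Assume (5.2) for $j$, and let $|T|\le L_{j+1}s$. For $0<u<1$, the set $S_u=\{\phi_j>u\}$ has width at most $\eta/u$ and measure $L_ja_u$, with $a_u\le1/u$.

Write $\phi_j=\int_0^11_{S_u}\,du$. For $u\ge\theta$ apply (5.1), and for $u<\theta$ use $1_{S_u}*1_{F_{j+1}}\le L_j$. For small $\eta$ this gives
$$L_{j+1}^{-1}\int_T\phi_{j+1}\le\int_0^1\Psi(a_u,s)\,du+\theta(1+s)=\int\phi^*\cdot(\chi_s*\chi_1)+\theta(1+s),$$
where $\phi^*=\int_0^1\chi_{a_u}\,du$. The measure on $G$ is nonatomic, so for bounded $b$ the induction hypothesis gives
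$$\int\chi_b\,\phi^*=\int_0^1\min(a_u,b)\,du=\sup_{|T'|\le L_jb}L_j^{-1}\int_{T'}\phi_j\le\int\chi_b\beta_j+o(1).$$
Since $\chi_s*\chi_1=\int_0^{\min(s,1)}\chi_{s+1-2y}\,dy$, we obtain
$$\int\phi^*\cdot(\chi_s*\chi_1)\le\int\beta_j\cdot(\chi_s*\chi_1)+o(1)=\int\chi_s\beta_{j+1}+o(1).$$
As $\theta$ was arbitrary, the claim follows.

Finally, apply (5.2) with $j=q-1$, $s=1$ and $T=\{(x,-f_q(-x)):0\le x\le L_{q-1}\}$. The left side is the required probability multiplied by $\prod_{j<q}(1-L_{j-1}/L_j)\ge(1-1/R)^q$. The right side is $\beta_q(0)+o(1)=\kappa_q+o(1)$. ∎

### 5.3. Only block chisels retain everything

*Proof of Theorem 5.1.* Proposition 3.1 gives (b), after rescaling columns, and the lower bound in (a).

Suppose $\mathcal C$ does not have block type. In (2.2), choose $c$ with neighbors $b_1,\dots,b_{q-1}$, where $q\ge3$. For the universal chisel, $q=\ell$. Put $Y_j=m_{cb_j}X_{b_j}$ for $j<q$, and $Y_q=-X_c$. Then $\sum_jY_j=0$, and $(Y_1,\dots,Y_{q-1})$ has a positive continuous density on an open ellipsoid, outside which it has no mass.

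Rescale the arguments and values of a labeling by the same factors, and reindex. Its yield is then at most $\Pr[\sum_jf_j(Y_j)=0]$. Theorem 4.1, Remark 4.2 and Proposition 5.3 give $\kappa(\mathcal C)\le\kappa_q$. This proves (a). It also proves the first assertion of (c), because $\kappa_q=\max\beta_q$ is nonincreasing in $q$.

It remains to show that $\omega(\eta)<1$ for every $\eta<1$. We use an argument in the spirit of linearity testing [2]. Suppose a sequence of $\eta$-fine labelings has yields tending to $1$. Let $J$ be the projection of the ellipsoid to its first coordinate, and fix $y\in J$. Choose a closed cube of side $6\rho$ inside the ellipsoid, with first side centered at $y$.

The equation $\sum_jf_j(y_j)=0$ fails on a subset of the cube of measure $o(1)$. Fix suitable values of all but the first two coordinates. We obtain a function $g$ such that $f_1(x)+f_2(x')=g(x+x')$ on all but $o(1)$ of a square. Let $I$ and $I'$ be the middle thirds of its sides. Comparing $(x,x')$ with $(x+s,x'-s)$ shows that
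$$f_1(x+s)-f_1(x)=f_2(x')-f_2(x'-s)$$
on all but $o(1)$ of $I\times I'$, uniformly for $|s|\le2\rho$. For each such $s$, the left side is therefore constant on all but $o(1)$ of $I$. Hence
$$\psi(s)=|\{x\in I:f_1(x+s)=f_1(x)\}|$$
is uniformly within $o(1)$ of either $0$ or $|I|$.

The function $\psi$ is continuous, since $f_1$ has countable range, and $\psi(0)=|I|$. So $\psi(s)=|I|-o(1)$ throughout. Integrating over $s$ shows that $f_1$ is constant on all but $o(1)$ of $I$.

Now cover a compact subinterval of $J$ of mass greater than $\eta$ by the interiors of finitely many such intervals $I$. Far enough along the sequence, the constants agree on overlaps. Some level set of $f_1$ then has mass greater than $\eta$, a contradiction. Theorem 4.1 completes the proof. ∎

**Remark 5.4.** Theorem 4.1(b) expresses this in terms of the singular value tested in [4]. Let $\mathcal C$ not have block type, and let $\eta<1$. There are tensors for which that singular value is arbitrarily small relative to the largest, while every $\eta$-fine orthogonal pattern misses mass at least $c(\mathcal C,\eta)>0$.

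## 6. Transcendental chisels

**Theorem 6.1.** *Let $\mathcal C$ be a real chisel of valence at least $3$ with no Tucker part. Then $\kappa(\mathcal C)>0$ if, and only if, $\mathcal C$ is equivalent to a chisel with algebraic entries. If $t=t(\mathcal C)\ge1$, then*
$$\log\frac1{\kappa(\mathcal C,\eta)}=\Theta\Big(\big(\log\tfrac1\eta\big)^{t/(t+1)}\Big)\qquad(\eta\to0).$$

By Section 3, only the upper bound on $\kappa(\mathcal C,\eta)$ for $t\ge1$ remains. Put $\mathcal C$ in normal form. The components of its graph decompose $V$ as a product. Some component therefore has $t$ algebraically independent coefficients $\lambda_1,\dots,\lambda_t$ among its $m_{cb}$.

Ignoring the other modes can only increase the yield of a labeling. For the rest of this section, $V$, $B$, $r$ and $\ell$ refer to this component, and $X$ to its projection there. The graph is now connected and is not a tree. Hence some $c_0\notin B$ has two neighbors $b_0,b_1$, and $r\ge2$.

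### 6.1. Tools from additive combinatorics

We use the following form of the Balog–Szemerédi–Gowers theorem [20, Theorem 2.29], combined with Ruzsa's triangle inequality.

**(BSG)** Let $K\ge2$, and let $A_1,A_2,A_3\subset\mathbb R$ have at most $N$ elements each. If $x+y\in A_3$ for at least $N^2/K$ pairs $(x,y)\in A_1\times A_2$, then some $P\subseteq A_1$ satisfies $|P|\ge K^{-O(1)}N$ and $|P-P|\le K^{O(1)}N$.

Let $H$ denote Shannon entropy. For finitely valued random variables in an abelian group, put
$$d(U,U')=H(U-U')-\tfrac12H(U)-\tfrac12H(U'),$$
computed with independent copies. Since $H(U-U')\ge\max(H(U),H(U'))$, we have $|H(U)-H(U')|\le2d(U,U')$. We also use two results of [10].

**(E1)** [10, Proposition 1.4] For a homomorphism $\pi$,
$$d(Y,Y)\ge d(\pi Y,\pi Y)+\mathbb E_{y,y'}\,d\big((Y\mid\pi Y=y),(Y\mid\pi Y=y')\big),$$
where $y,y'$ are independent samples of $\pi Y$.

**(E2)** [10, Proposition 1.3] There is an absolute $\varepsilon_0>0$ such that, if $d(U,U')\le\varepsilon_0$, then $U$ is within distance $12\,d(U,U')$ of the uniform distribution on a finite subgroup. In a torsion-free group it follows that $\min(1,H(U))=O(d(U,U'))$ for all $U,U'$.

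### 6.2. Transcendental patterns have few blocks

For $t=1$, the next lemma can also be deduced from (BSG) and [6].

**Lemma 6.2.** *There is $c>0$ such that every $A\subset\mathbb R$ with $N\ge1$ elements satisfies*
$$|V\cap A^\ell|\le2N^r\exp\big(-c(\log N)^{t/(t+1)}\big).$$

*Proof.* We always have $|V\cap A^\ell|\le N^r$. Suppose $|V\cap A^\ell|\ge N^r/K$ with $K\ge2$, and put $\gamma=\log K$. It suffices to show that $\log N=O(\gamma^{1+1/t})$.

*A random solution.* Call a value of $x_{b_0}$ popular if it occurs in at least $N^{r-1}/(2K)$ points of $V\cap A^\ell$. At least $N^r/(2K)$ points have a popular value. Fixing the coordinates in $B\setminus\{b_0,b_1\}$ suitably leaves at least $N^2/(2K)$ of them. For these, $m_{c_0b_0}x_{b_0}+m_{c_0b_1}x_{b_1}$ lies in a fixed translate of $A$. By (BSG) there is a set $P$ of popular values with $|P|\ge K^{-O(1)}N$ and $|P-P|\le K^{O(1)}N$.

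Let $Z$ be uniform on $\{x\in V\cap A^\ell:x_{b_0}\in P\}$, and put $Y=Z_{b_0}$. Then $H(Z)\ge r\log N-O(\gamma)$. Any basis $B'$ of coordinates determines $Z$, so for $a\in B'$,
$$\log N-O(\gamma)\le H(Z_a\mid Z_{B'\setminus\{a\}})\le H(Z_a)\le\log N.\tag{6.1}$$
In particular, $d(Y,Y)\le\log|P-P|-H(Y)=O(\gamma)$.

*Entropy profiles.* Order $\mathbb Z^t$ lexicographically. Taking the least exponent of a polynomial defines a valuation $v$ on $\mathbb Q(\lambda_1,\dots,\lambda_t)$. Choose a basis of $\mathbb R$ over this field, and extend $v$ by taking the minimum over coordinates. The sets $R_g=\{v\ge g\}$ and $R_g^+=\{v>g\}$ are rational subspaces of $\mathbb R$. Multiplication by $\lambda_i$ shifts their index by the $i$-th unit vector $e_i$.

For finitely valued random variables $U$ and $W$, with $U$ real, put
$$\nu_{U|W}(g)=H\big(U\bmod R_g^+\ \big|\ U\bmod R_g,\ W\big),$$
and write $\nu_U$ when $W$ is constant. This vanishes unless $g$ is the valuation of a nonzero difference of two values of $U$. List those valuations as $g_1<\cdots<g_p$. Then $U\bmod R_{g_1}$ is constant, the variables $U\bmod R_{g_j}^+$ and $U\bmod R_{g_{j+1}}$ determine each other, and $U\bmod R_{g_p}^+$ determines $U$. The chain rule gives $\|\nu_{U|W}\|_1=H(U\mid W)$. Since $\nu_{U|W}\le\nu_U$ pointwise,
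$$\|\nu_U-\nu_{U|W}\|_1=H(U)-H(U\mid W).\tag{6.2}$$

For an edge $bc$, take $W=Z_{B\setminus\{b\}}$. Then $Z_c-m_{cb}Z_b$ is a function of $W$, so $\nu_{Z_c|W}=\nu_{m_{cb}Z_b|W}$. Apply (6.1) to the bases $B$ and $(B\setminus\{b\})\cup\{c\}$. With (6.2), this gives
$$\|\nu_{Z_c}-\nu_{m_{cb}Z_b}\|_1=O(\gamma).$$
The edges of the spanning tree show that every $\nu_{Z_a}$ is within $O(\gamma)$ of $\nu:=\nu_Y$. The edge with coefficient $\lambda_i$ then shows that
$$\|\nu-\nu(\cdot-e_i)\|_1=O(\gamma)\qquad(1\le i\le t).\tag{6.3}$$

*The profile is concentrated.* Let $U_g$ be $Y\bmod R_g^+$, conditioned on a random sample of $Y\bmod R_g$. Define $U_g'$ in the same way from an independent sample. Then $\nu(g)=\mathbb E\,H(U_g)$. Applying (E1) along the chain of quotients gives
$$\sum_g\mathbb E\,d(U_g,U_g')\le d(Y,Y)=O(\gamma).$$
The groups $\mathbb R/R_g^+$ are torsion-free. By Jensen's inequality and (E2),
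$$\min(1,\nu(g))\le\mathbb E\min(1,H(U_g))+\mathbb E\,|H(U_g)-H(U_g')|=O\big(\mathbb E\,d(U_g,U_g')\big).$$
Hence $S=\{g:\nu(g)>1\}$ has $O(\gamma)$ elements, and the sum of $\nu$ over $S$ satisfies $\nu(S)\ge\|\nu\|_1-O(\gamma)$.

Choose a positive integer $n=O(\gamma^{1/t})$ with $n^t\ge2|S|$. By averaging, some $w\in\{0,\dots,n-1\}^t$ has $\nu(S+w)\le\frac12\|\nu\|_1$. On the other hand, (6.3) gives $\nu(S+w)\ge\nu(S)-O(n\gamma)$. Therefore $H(Y)=\|\nu\|_1=O(\gamma^{1+1/t})$, and (6.1) finishes the proof. ∎

### 6.3. Few blocks retain little

*Proof of Theorem 6.1.* Let $f$ be an $\eta$-fine labeling for $X$, and let $s_a(k)$ be the Lebesgue measure of $\{x\in J_a:f_a(x)=k\}$. Then $\sum_ks_a(k)\le2$. By Remark 4.2, for small $\eta$ we have $s_a(k)\le\eta_1$, where $\eta_1$ is a fixed positive power of $\eta$. For every basis $B'$, the density of $X_{B'}$ is bounded, so
$$\Pr[f(X)=k]=O\Big(\prod_{b\in B'}s_b(k_b)\Big).\tag{6.4}$$
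The sum of these products over $k\in V$ is at most $2^r$, because $k_{B'}$ determines $k$.

Fix $0<\zeta<1$ and an edge $bc$. The tuples $k\in V$ with $s_c(k_c)\le\zeta s_b(k_b)$ contribute $O(\zeta)$ to the yield. To see this, apply (6.4) with $(B\setminus\{b\})\cup\{c\}$, and compare with the products for $B$. The same holds with $b$ and $c$ exchanged.

The graph is connected. For each remaining tuple, the numbers $s_a(k_a)$ are therefore positive and within a factor $\zeta^{-\ell}$ of one another. Assign to it the integer $j$ with $2^{-j}\le\min_as_a(k_a)<2^{1-j}$. Then $2^j\ge1/\eta_1$ and $k\in A_j^\ell$, where
$$A_j=\{z\in\mathbb R:s_a(z)\ge2^{-j}\text{ for some }a\}.$$
Put $w_j=2^{-j}|A_j|$. Summing a geometric series for each label gives $\sum_jw_j\le4\ell$. By (6.4) and Lemma 6.2, the tuples assigned to $j$ contribute
$$O\Big(\zeta^{-\ell r}\,w_j^{\,r}\exp\big(-c(\log|A_j|)^{t/(t+1)}\big)\Big).$$
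For each relevant $j$, either $w_j\le\sqrt{\eta_1}$ or $|A_j|\ge1/\sqrt{\eta_1}$. Since $r\ge2$, the total yield is at most
$$O(\zeta)+O(\zeta^{-\ell r})\exp\big(-c'(\log\tfrac1\eta)^{t/(t+1)}\big).$$
Choosing $\zeta$ to balance the two terms gives $\omega(\eta)\le\exp(-c''(\log\frac1\eta)^{t/(t+1)})$ for small $\eta$. By Theorem 4.1, $\kappa(\mathcal C,\eta)\le\omega(2\eta)$. Propositions 3.1 and 3.2 supply the lower bounds. ∎

## 7. Summary

We have measured how much of a real tensor can be placed on a fine orthogonal sparsity pattern, given a symmetric approximate derivation with spread-out spectra. For chisels with no Tucker part there are three cases. Chisels of block type retain everything in the limit. The other chisels that are algebraic up to equivalence retain a positive fraction, at most $3/4$, and for the universal chisel the fraction is exactly $\kappa_\ell$. Transcendental chisels have retention zero, with a decay exponent determined by their transcendence degree. We have not determined the retention of every algebraic chisel, nor whether oblique decompositions can retain more.
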